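# Sharp Storage Capacities of the Hopfield Model with Strongly Biased Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, biased patterns, storage capacity, retrieval dynamics, replica method

AMS Subject Classification: 82C32, 82B44, 60K35

## Abstract

We study the Hopfield model with $N$ neurons $\pm1$ and $\alpha N$ i.i.d. patterns stored by the centred Hebb rule. Each pattern entry equals $+1$ with a sufficiently small probability $p$, which is kept fixed as $N\to\infty$. We prove that the replica symmetric capacity $\alpha_{RS}(p)\sim 2p^2/\log(1/p)$ is, up to a relative error $p^{1/3}$, the threshold for the zero temperature sequential dynamics started in a given pattern. Below it the pattern is retrieved with at most $pN/\log^2(1/p)$ errors. Above it, for $\alpha\le p^2$, the dynamics ends at distance at least $N/10$ from every pattern. We also find the threshold for randomly corrupted inputs to leading order. Finally, we show that Newman's energy barrier capacity is asymptotic to $p^2/\log(1/p)$, only half of the replica value.

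## 1 Introduction

The Hopfield model [Ho82] stores $M$ binary patterns in the couplings of $N$ neurons and recalls them by descending an energy function. For independent unbiased patterns, exact recall works for $M$ of order $N/\log N$ [MPRV87]. If a few errors are accepted, $M$ may be as large as $\alpha N$. The replica computation of Amit, Gutfreund and Sompolinsky [AGS87a] predicts that recall is then nearly perfect up to the load $\alpha\approx0.138$, where it breaks down abruptly.

Rigorous work has mostly approached this prediction through a static criterion due to Newman [N88], who asks for an energy barrier on a Hamming sphere around each pattern. His bound $0.056$ was raised to $0.071$ by Loukianova [L94] and to $0.08$ by Talagrand [T98]. For small $\alpha$, Komlós and Paturi [KP88] analysed the dynamics and Bovier and Gayrard [BG97] located the minima. Fixed points near a pattern are studied in [L97] and [FST01]. Stojnic [S24] replaces the non-retrieved patterns by Gaussian ones and obtains, by random duality theory, about $0.130$ for Newman's criterion and $0.138$ for the existence of an energy well. The limiting free energy was recently identified in [ABC+26]. All of these results concern unbiased patterns, and none of them determines the load at which the dynamics breaks down.

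Now let each pattern entry be $+1$ with probability $p\neq1/2$. The patterns must then be centred in the learning rule. This was proposed in [AGS87b] and analysed there by the replica method (see [AAC26] for higher order interactions). Löwe [Lö99] proved that the centred model has a positive capacity in Newman's sense for every $p$. For small $p$ his estimates give a load of order $p^4/\log(1/p)$. This is only a lower bound, and in his closing remark he left open whether the capacity itself goes down when the bias is large.

We determine the capacity asymptotically for large bias, in both the static and the dynamic sense. With $N\to\infty$ first and then $p\to0$, we obtain
$$\alpha_{\rm dyn}(p)=\alpha_{RS}(p)\,\bigl(1+O(p^{1/3})\bigr)\sim\frac{2p^2}{\log(1/p)},\qquad \alpha_{\rm bar}(p)\sim\frac{p^2}{\log(1/p)} .$$
Here $\alpha_{\rm dyn}$ is the first load at which the dynamics started in a given pattern loses it, $\alpha_{RS}$ is the replica symmetric prediction, and $\alpha_{\rm bar}$ is Newman's capacity. Thus the replica formula gives the dynamic threshold to all orders in $1/\log(1/p)$, and we also prove that the breakdown is abrupt. Newman's criterion, on the other hand, fails on half of the range of loads in which the memory works.

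The two thresholds have different causes. A neuron at which the pattern equals $-1$ receives a signal $2p$ and a noise of size $\sqrt\alpha$. The resulting errors amplify the noise, and this feedback runs away when the error fraction reaches $p^{1+o(1)}$. A barrier is destroyed earlier. Flipping $\delta N$ such neurons, chosen where a second pattern equals $+1$, costs about $4p\delta N$ in energy and gains about $2\delta^2N/p$. Newman's sphere must therefore have radius $O(p^2)N$, and the error fraction has to stay below $p^{2+o(1)}$. This effect is lost if the other patterns are replaced by Gaussian ones (Remark 4.8).

Describing retrieval by a signal and a noise amplitude is an old heuristic idea, see [AM88], and the displacement of the minima along the initial noise vector appears in [BG97]. Our main task is to show that this description stays accurate along the actual trajectory, and in particular that no second pattern is excited on the way.

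Section 2 defines the model and the notions of storage. Section 3 states the results, which are proved in Section 4.

## 2 The Hopfield Model

Let $\xi_i^\nu$, $i\le N$, $\nu\le M$, be i.i.d. with
$$\mathbb P(\xi_i^\nu=1)=p,\qquad \mathbb P(\xi_i^\nu=-1)=q:=1-p, \tag{1}$$
and let $M/N\to\alpha\in(0,\infty)$. By symmetry we take $p\le1/2$, and we put
$$L=\log(1/p).$$
The variables $\eta_i^\nu=(\xi_i^\nu-(2p-1))/(2\sqrt{pq})$ take the values $\sqrt{q/p}$ and $-\sqrt{p/q}$, and have mean zero and variance one. With $\eta_i=(\eta_i^\nu)_{\nu\le M}$, the couplings are $J_{ij}=\eta_i\cdot\eta_j$. The overlap vector and the Hamiltonian are
$$m(\sigma)=\frac1N\sum_i\sigma_i\eta_i,\qquad H_N(\sigma)=-\frac1{2N}\sum_{i,j}J_{ij}\sigma_i\sigma_j=-\frac N2\|m(\sigma)\|^2 \tag{2}$$
for $\sigma\in\{-1,1\}^N$, where $\|\cdot\|$ is the Euclidean norm. This is the Hamiltonian of [Lö99] divided by $4pq$. We write $d(\sigma,\sigma')$ for the fraction of sites at which $\sigma$ and $\sigma'$ differ. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, for fixed $p$ and $\alpha$.

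The local field at site $i$ is $h_i(\sigma)=\eta_i\cdot m(\sigma)$. Define
$$(T\sigma)_i=-\sigma_i\ \text{ if }\sigma_ih_i(\sigma)<0,\qquad (T\sigma)_i=\sigma_i\ \text{ otherwise}. \tag{3}$$
One may also remove the self-coupling and flip if $\sigma_ih_i(\sigma)<J_{ii}/N$, which is precisely when the flip lowers the energy. All our results hold for both rules. At each step the dynamics $\sigma(n)$ selects a site $i$ uniformly at random and replaces $\sigma_i$ by $(T\sigma)_i$. Every flip lowers $H_N$, so the dynamics ends in a fixed point $\sigma(\infty)$ of $T$.

For the dynamic notion of storage we start in $\xi^1$. We let $\alpha_{\rm dyn}(p)$ be the supremum of all $\alpha_0$ such that, at every load $\alpha<\alpha_0$, w.h.p. $d(\sigma(\infty),\xi^1)\le p/2$. The tolerance is taken below $p$ because the constant configuration $-1$ is at distance about $p$ from every pattern.

For the static notion let $S_\delta(\xi^\nu)$ be the Hamming sphere of radius $\lfloor\delta N\rfloor$ around $\xi^\nu$. Newman's capacity $\alpha_{\rm bar}(p)$ is the supremum of the loads for which there are $\delta\in(0,1/2)$ and $c>0$ such that almost surely, for all large $N$,
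$$\min_{\sigma\in S_\delta(\xi^\nu)}H_N(\sigma)\ge H_N(\xi^\nu)+cN\qquad\text{for all }\nu\le M. \tag{4}$$

Finally we recall the replica prediction. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. At zero temperature the replica symmetric theory of [AGS87a], [AGS87b] describes retrieval by an overlap $m$ and a noise amplitude $s$ with
$$m=\mathbb E\bigl[\eta\,(2\Phi(\eta m/s)-1)\bigr],\qquad s=\sqrt\alpha+2\,\mathbb E\,\varphi(\eta m/s),$$
where $\eta$ is distributed as $\eta_1^1$. Put $u=\sqrt{p/q}\,m/s$. The supremum $\alpha_{RS}(p)$ of the loads admitting a solution with $m,s>0$ is then given by
$$\sqrt{\alpha_{RS}(p)}=\sup_{u>0}\Bigl\{\frac{2p}{u}\bigl(\Phi(qu/p)-\Phi(-u)\bigr)-2q\varphi(u)-2p\varphi(qu/p)\Bigr\}. \tag{5}$$
We take (5) as a definition. For $p=1/2$ it gives the familiar $0.138$. As $p\to0$ we have $\alpha_{RS}(p)\sim2p^2/L$, see (18) below.

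## 3 Results

We begin with the dynamics started in a pattern.

**Theorem 3.1** *There is $p_0>0$ such that the following holds for $p<p_0$ and $\sigma(0)=\xi^1$.*

1. *If $\alpha\le(1-p^{1/3})\,\alpha_{RS}(p)$, then w.h.p. $d(\sigma(\infty),\xi^1)\le p/L^2$.*
2. *If $(1+p^{1/3})\,\alpha_{RS}(p)\le\alpha\le p^2$, then w.h.p. $d(\sigma(\infty),\pm\xi^\nu)\ge1/10$ for all $\nu\le M$ and both signs.*

*In particular $|\alpha_{\rm dyn}(p)/\alpha_{RS}(p)-1|\le p^{1/3}$.*

The next theorem treats a corrupted input.

**Theorem 3.2** *Let $r\in[0,1/2)$, $\varepsilon\in(0,1)$ and $p<p_0(r,\varepsilon)$. Let $\sigma(0)$ be obtained from $\xi^1$ by flipping each spin independently with probability $r$.*

1. *If $\alpha\le(1-\varepsilon)(1-2r)^2\,2p^2/L$, then w.h.p. $d(\sigma(\infty),\xi^1)\le p/L^2$.*
2. *If $(1+\varepsilon)(1-2r)^2\,2p^2/L\le\alpha\le p^2$, then w.h.p. $d(\sigma(\infty),\pm\xi^\nu)\ge1/10$ for all $\nu\le M$ and both signs.*

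**Remark 3.3** The factor $(1-2r)^2$ also occurs in the bounds of [MPRV87] and [Lö99] for exact recall in one step. For exact recall of unbiased patterns, Burshtein [Bu94] showed that it disappears if several steps are allowed. In the present regime it remains, however long the dynamics runs.

We now turn to Newman's notion of storage.

**Theorem 3.4** *Let $\varepsilon\in(0,1)$ and $p<p_0(\varepsilon)$.*

1. *If $\alpha\le(1-\varepsilon)p^2/L$, then almost surely (4) holds for all large $N$, with $\delta=p^2/L$ and some $c>0$.*
2. *If $\alpha\ge(1+\varepsilon)p^2/L$, then for every $\delta\in(0,1/2)$ there is $c>0$ such that almost surely, for all large $N$,*
$$\min_{\sigma\in S_\delta(\xi^\nu)}H_N(\sigma)\le H_N(\xi^\nu)-cN\qquad\text{for all }\nu\le M.$$

*In particular $\alpha_{\rm bar}(p)\sim p^2/L$ and $\alpha_{\rm bar}(p)/\alpha_{\rm dyn}(p)\to1/2$ as $p\to0$.*

Between the two capacities there is still a valley of extensive depth next to the pattern, although (4) does not detect it. Beyond the replica value there is not even a local minimum that close.

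**Theorem 3.5** *Let $\varepsilon\in(0,1)$ and $p<p_0(\varepsilon)$.*

1. *If $\alpha\le(1-p^{1/3})\,\alpha_{RS}(p)$, there is $c>0$ such that w.h.p. $H_N$ has a local minimum $\sigma^*$ with $d(\sigma^*,\xi^1)\le p/L^2$ and the following property. Every path of single flips from $\sigma^*$ to a configuration $\sigma$ with $d(\sigma,\xi^1)\ge p$ reaches an energy of at least $H_N(\sigma^*)+cN$.*
2. *If $(2+\varepsilon)p^2/L\le\alpha\le p^2$, then w.h.p. no fixed point $\sigma$ of $T$, and hence no local minimum, satisfies $d(\sigma,\xi^1)\le p/L^2$.*

**Remark 3.6** We have not optimised $p_0$ or the exponent $1/3$. We claim nothing for moderate bias, nor exact monotonicity in $p$. The results concern the Hamiltonian (2). Networks with a constraint on the activity [AGS87b], or with $0/1$ neurons and a threshold [TF88], are different models and are predicted to store more.

## 4 Proofs

Throughout, $p$ is sufficiently small and $\alpha\le p^2$. Larger loads occur only in part 2 of Theorem 3.4, where they are reduced to this case. The constants $K$, and those in $O(\cdot)$, do not depend on $p,\alpha,N$. They may depend on $r$, $\varepsilon$ and an auxiliary exponent $\kappa$. The symbol $o(1)$ refers to $N\to\infty$, while $\omega_p$ denotes a quantity that tends to zero with $p$, uniformly in the other variables.

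Write $\xi=\xi^1$, $A_\nu=\{i:\xi_i^\nu=1\}$, $B=A_1^c$ and $y_i=(\eta_i^\nu)_{\nu\ge2}$. Put $a_i=1$ on $B$ and $a_i=q/p$ on $A_1$. We split the overlap vector into the signal and the noise,
$$b(\sigma)=\sqrt{p/q}\;m^1(\sigma),\qquad x(\sigma)=\frac1N\sum_i\sigma_iy_i .$$
Then
$$h_i=y_i\cdot x+\xi_ia_ib,\qquad b(\xi)-b(\sigma)=\frac{2p}{qN}\sum_{i:\,\sigma_i\ne\xi_i}a_i. \tag{6}$$

An $N\times M$ matrix with bounded i.i.d. entries of mean zero and variance one has norm $(1+\sqrt\alpha+o(1))\sqrt N$ [YBK88]. Hence w.h.p., for all $v,\sigma,\sigma'$,
$$\frac1N\sum_i(\eta_i\cdot v)^2\le2\|v\|^2,\qquad \|m(\sigma)-m(\sigma')\|\le2(1+2p)\sqrt{d(\sigma,\sigma')}. \tag{7}$$
By Bernstein's inequality we may also assume that, uniformly in the indices, $J_{ii}/N\to\alpha$, $|A_\nu|/N\to p$, $|A_\nu\cap B|/N\to pq$ for $\nu\ge2$, and $\|m(\xi^\nu)\|^2\to4pq+\alpha$. In particular $|b|\le b(\xi)=2p+o(1)$, and for both update rules
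$$(T\sigma)_i=\operatorname{sgn}h_i\qquad\text{whenever }|h_i|>2\alpha. \tag{8}$$

We use the norm $\|w\|_*=\|w\|_\infty/\sqrt p$, which bounds the contribution of a single pattern to $y_i\cdot w$. The index $0$ denotes an additional independent site, and $\mathbb E_0$, $\mathbb P_0$ refer to this site only. Since $e^t\le1+t+t^2e^{|t|}/2$,
$$\mathbb E_0\,e^{y_0\cdot w}\le\exp\bigl(\tfrac12\|w\|^2e^{\|w\|_*}\bigr). \tag{9}$$

The first three lemmas collect what we need about the patterns.

**Lemma 4.1** *Let $\tau$ be a configuration such that $(\xi,\tau)$ is independent of $(y_i)$. Put $z=x(\tau)$, $\hat z=z/\|z\|$ and $\gamma_i=y_i\cdot\hat z-\sqrt\alpha\,\tau_i$. W.h.p. $\|z\|^2=\alpha+o(1)$ and $\|\hat z\|_\infty\le N^{-1/3}$, and the empirical distribution functions of the $\gamma_i$ over $A_1$, over $B$ and over $B\cap A_\nu$ are within $o(1)$ of $\Phi$, uniformly in $\nu\ge2$. Moreover, for fixed $\delta\in(0,1)$ and all sets $U$ of at most $\delta N$ sites,*
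$$\frac1N\sum_{i\in U}|\gamma_i|\le\delta\bigl(\sqrt{2\log(1/\delta)}+1\bigr). \tag{10}$$

**Proof:** Condition on $(\xi,\tau)$. The variables $\sqrt Nz_\nu$ are independent and subgaussian with variance one. This gives the first two claims and allows us to replace $\hat z$ by $z/\sqrt\alpha$.

For $i\ne j$ let $z'$ be $z$ with the terms $i,j$ removed. Then $(\gamma_i,\gamma_j)-(y_i\cdot z',y_j\cdot z')/\sqrt\alpha\to0$ in probability. By the central limit theorem given $z'$, this pair converges to two independent standard normal variables. Chebyshev's inequality gives the claim for $A_1$ and $B$.

Removing the term $\eta_i^\nu z_\nu/\sqrt\alpha$ changes all $\gamma_i$ by $o(1)$ and makes them independent of $A_\nu$. The claim for $B\cap A_\nu$ follows by Hoeffding's inequality and a union bound over $\nu$ and at most $N+1$ thresholds.

Finally let $t=\sqrt{2\log(1/\delta)}$. The left side of (10) is at most $t\delta+N^{-1}\sum_i(|\gamma_i|-t)_+$. The empirical second moments are bounded by (7), so the last average converges to a Gaussian expectation, which is at most $2\varphi(t)<\delta$. □

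**Lemma 4.2** *Fix $\kappa\in(0,1/2]$ and $\beta\in[p^3,1/4]$. W.h.p., for all $w$ and all sets $U$ of at most $\beta N$ sites,*
$$\frac1N\sum_{i\in U}|y_i\cdot w|\le\beta\Lambda(w),\qquad \Lambda(w)=K\Bigl(p^{-\kappa}\sqrt{1+\alpha/\beta}\,\|w\|+\|w\|_*\Bigr).$$
*In particular, fewer than $\beta N$ sites satisfy $|y_i\cdot w|>2\Lambda(w)$.*

**Proof:** First let $|U|=n\ge\beta N$ and $f_\nu=|U\cap A_\nu|/n$. The average of the $y_i$ over $U$ has coordinates $(f_\nu-p)/\sqrt{pq}$. Let $I(f)=f\log\frac fp+(1-f)\log\frac{1-f}q$. Chernoff's bound gives $\mathbb P(nI(f_\nu)\ge t)\le2e^{-t}$, whence $\mathbb Ee^{nI(f_\nu)/2}\le3$. There are at most $e^{(3L+1)n}$ sets of size $n$. So w.h.p., for all such $U$ and all $\Gamma\subset\{2,\dots,M\}$,
$$\sum_{\nu\in\Gamma}I(f_\nu)\le8L+\frac2n\Bigl(|\Gamma|\log3+\log\binom{M-1}{|\Gamma|}\Bigr).$$
This is at most $8L+3\alpha/\beta$ for the full set $\Gamma$, and at most $9L$ if $|\Gamma|\le\sqrt N$.

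For $f\le p^{1-\kappa}$ we have $I(f)\ge(f-p)^2/(2p^{1-\kappa})$. The coordinates with $f_\nu\le p^{1-\kappa}$ therefore have total squared norm at most $Kp^{-\kappa}(L+\alpha/\beta)$.

For $f>p^{1-\kappa}$ we have $I(f)\ge f\log(f/p)-f\ge\kappa Lf/2$. So any collection of at most $\sqrt N$ such $f_\nu$ has sum at most $18/\kappa$. Hence there are only boundedly many of them, and the corresponding coordinates have $\ell^1$-norm at most $K/\sqrt p$.

It follows that $|\sum_{i\in U}y_i\cdot w|\le n\Lambda(w)$. If $|U|\le\beta N$, split $U$ according to the sign of $y_i\cdot w$, and write each part as the difference of two nested sets with sizes in $[\beta N,3\beta N]$. This proves the lemma with a larger $K$. □

Taking $\kappa=1/2$ and $\beta\ge\alpha$ in the lemma, we get for unit vectors $v$, $|U|\le\beta N$ and $d(\sigma,\sigma')\le\beta$,
$$\frac1N\sum_{i\in U}|y_i\cdot v|\le\frac{K\beta}{\sqrt p},\qquad\|x(\sigma)-x(\sigma')\|\le\frac{K\beta}{\sqrt p}. \tag{11}$$

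**Lemma 4.3** *Consider the functions of $\eta=(\eta^1,y)\in\mathbb R^M$ of the form $f=1_Q$ or $f=(y\cdot v)1_Q$, where $\|v\|=1$ and $Q$ is an intersection of at most three affine half-spaces. W.h.p. all of them satisfy*
$$\Bigl|\frac1N\sum_if(\eta_i)-\mathbb E_0f\Bigr|\le KpL\Bigl(\sqrt{\mathbb E_0f^2}+\sqrt p\Bigr).$$

**Proof:** We use the following bound, obtained from [GG01, Proposition 2.1] and [VW96, Theorem 2.6.7]. Suppose that the subgraphs of a class of functions have VC dimension at most $V$, that $|f|\le F$, and that $\mathbb E_0f^2\le\varsigma^2\le F^2$. Then the expected supremum of the left side over the class is at most
$$K\Bigl(\varsigma\sqrt{\tfrac VN\log\tfrac{KF}\varsigma}+F\,\tfrac VN\log\tfrac{KF}\varsigma\Bigr).$$

Let $F=K_1/\sqrt p$ with $K_1$ a large constant, and multiply the functions of the second kind by $1\{|y\cdot v|\le F\}$. By (11) with $\beta=p^2$, this affects fewer than $p^2N$ sites and changes the empirical mean by at most $Kp^{3/2}$. By (9) with $w=\pm\frac12L\sqrt p\,v$ we have $\mathbb P_0(|y_0\cdot v|>F)\le6p^{K_1/2}$, so the expectation changes by at most $p^2$.

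The subgraphs are Boolean combinations of boundedly many half-spaces of $\mathbb R^{M+1}$, so $V\le KM\le Kp^2N$. Apply the bound to the subclasses with $\varsigma=2^k\sqrt p\le2$, $k\ge0$. By the bounded differences inequality, each of these finitely many suprema is w.h.p. within $o(1)$ of its mean. □

Given $\hat z$ as in Lemma 4.1, we describe a configuration by
$$s=x\cdot\hat z,\qquad w=x-s\hat z,\qquad u=b/s,\qquad C=2\varphi(u)/s. \tag{12}$$
Thus $s$ is the noise amplitude and $u$ is the signal to noise ratio.

Under $\mathbb P_0$ the variable $y_0\cdot\hat z$ is asymptotically standard normal and independent of $(y_0\cdot v,y_0\cdot w)$, for bounded vectors $v,w\perp\hat z$. Indeed, let $\chi$ be the characteristic function of $\eta_1^1$ and let $g\perp\hat z$ be bounded. Only boundedly many $g_\nu$ lie outside a small fixed neighbourhood of zero, and for these $\chi(g_\nu+t\hat z_\nu)=\chi(g_\nu)+o(1)$. For the others, Taylor's formula shows that the sum of $\log\chi(g_\nu+t\hat z_\nu)-\log\chi(g_\nu)$ is $-t^2/2+o(1)$.

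In the expectations below we may therefore replace $y_0\cdot\hat z$ by an independent standard normal variable $Z$, at a cost $o(1)$. All moments are bounded in $N$, and the discontinuities of the integrands carry no mass in the limit because we always have $s\ge p/L$. The error is uniform in the parameters, as one sees by passing to subsequences.

The next lemma describes one application of $T$.

**Lemma 4.4** *Fix $\theta\in[p,L^{-2}]$. W.h.p. the following holds for all $\sigma$ with*
$$p/L\le s\le1,\qquad -1\le u\le6\sqrt L,\qquad\|w\|\le\theta s,\qquad\|x\|_*\le\theta s.$$
*Let $\Delta=x(T\sigma)-x(\xi)$, let $\Delta_\perp$ be its part orthogonal to $\hat z$, and let $R=pL^3(\sqrt{\varphi(u)}+\sqrt p)$. Then*
$$|\Delta\cdot\hat z-2\varphi(u)|\le L\varphi(u)\,(p+\|w\|/s)+R, \tag{13}$$
$$\|\Delta_\perp\|\le(1+L\theta)\,C\|w\|+R, \tag{14}$$
$$|\Delta_\nu|\le(1+L\theta)\,C|x_\nu|+R\qquad(\nu\ge2). \tag{15}$$

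**Proof:** Let $h_0=y_0\cdot x+\xi_0a_0b$ and $\bar\Delta=\mathbb E_0[y_0\operatorname{sgn}h_0]$. We first prove (13)–(15) for $\bar\Delta$, with $o(1)$ in place of $R$. Put $Y=y_0\cdot w/s$ and $G(t)=\mathbb E\operatorname{sgn}(Z+t+\xi_0a_0u)$. Then $G'(t)=2q\varphi(u-t)+2p\varphi(qu/p+t)$, so that
$$2q\varphi(u)e^{ut-t^2/2}\le G'(t)\le2\varphi(u)e^{|ut|}. \tag{16}$$
Up to $o(1)$ we have $\bar\Delta\cdot\hat z=\mathbb E_0G'(Y)$, and $\bar\Delta\cdot v=\mathbb E_0[(y_0\cdot v)(G(Y)-G(0))]$ for unit vectors $v\perp\hat z$.

Since $\|w\|_*\le2\theta s$, (9) gives $\mathbb E_0\cosh(Y/\theta)-1\le K\|w\|^2/(\theta s)^2$. Together with $|t|^3e^{2|ut|}\le K\theta^3(\cosh(t/\theta)-1)$ this yields
$$\mathbb E_0\,Y^2e^{2|uY|}\le(1+K\theta\sqrt L)\,\|w\|^2/s^2,\qquad \mathbb E_0\,e^{|uY|}\le1+K\sqrt L\,\|w\|/s .$$
Now (13) follows from (16) and Jensen's inequality, and (14) follows from (16) and the Cauchy–Schwarz inequality. For (15) let $Y'$ be $Y$ without its $\nu$-th term. Up to $o(1)$,
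$$\bar\Delta_\nu=\mathbb E_0[\eta_0^\nu G(Y)]=\sqrt{pq}\;\mathbb E_0\Bigl[G\Bigl(Y'+\sqrt{\tfrac qp}\,\tfrac{w_\nu}s\Bigr)-G\Bigl(Y'-\sqrt{\tfrac pq}\,\tfrac{w_\nu}s\Bigr)\Bigr].$$
By (16) this has modulus at most $C|w_\nu|\,\mathbb E_0e^{|u|(|Y'|+2\theta)}\le(1+L\theta)C|w_\nu|$. Also $w_\nu=x_\nu+o(1)$.

It remains to show that $\|\Delta-\bar\Delta\|\le R/2$. Let $v$ be any unit vector. By (8), $\Delta\cdot v$ differs from the empirical mean of $(y_i\cdot v)(\operatorname{sgn}h_i-\xi_i)$ by at most twice the empirical mean of $|y_i\cdot v|1\{|h_i|\le2\alpha\}$. Each of these is a linear combination of two functions from Lemma 4.3 with $Q\subset\{\xi_0h_0\le2\alpha\}$. We claim that
$$\mathbb E_0\,(y_0\cdot v)^21\{\xi_0h_0\le2\alpha\}\le KL\varphi(u).$$
This is trivial for $u\le0$. For $u>0$ put $X=y_0\cdot x/s$. As $\alpha/s\le pL$, the indicator is at most $2e^{-u\xi_0X-u^2}$. By (9), $\mathbb E_0e^{\pm uX}\le Ke^{u^2/2}$. Under the law tilted by $e^{\pm uX}$, the coordinates of $y_0$ are independent, with variances at most $K$ and means at most $Ku|x_\nu|/s$ in modulus. So $y_0\cdot v$ has tilted second moment at most $KL$, which proves the claim.

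By Lemma 4.3, both empirical means are therefore within $KpL^{3/2}(\sqrt{\varphi(u)}+\sqrt p)$ of their expectations. The first expectation is $\bar\Delta\cdot v$. For the second, (16) shows that the event $|h_0|\le2\alpha$ has probability at most $KpL\varphi(u)e^{|uY|}$ with respect to $(Z,\xi_0)$. Split $v$ into its parts along and orthogonal to $\hat z$, and use $|Z|\le L+|Z|1\{|Z|>L\}$ for the former. This bounds the second expectation by $KpL^2\varphi(u)+p^2$, and the lemma follows. □

To pass from $T$ to the sequential dynamics we use drifts. For a function $f$ of the state, let $\nabla_if$ be its change when site $i$ is updated, and let $\mathcal Df=\sum_i\nabla_if$. If $f$ is linear in $\sigma$, then $\mathcal Df=f(T\sigma)-f(\sigma)$. Expanding the square gives
$$\mathcal D\|w\|^2\le2\|w\|\bigl(\|w(T\sigma)\|-\|w\|\bigr)+5\alpha\,d(\sigma,T\sigma). \tag{17}$$
By (7), for $f=s,b,x_\nu,\|w\|^2$ the quantity $N\sum_i(\nabla_if)^2$ is bounded in $N$. The same then holds for smooth functions of these, and for such functions $\mathcal D$ obeys the chain rule up to $o(1)$.

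**Lemma 4.5** *Fix the patterns, a starting point, and at most $N^2$ functions for which $N\sum_i(\nabla_if)^2$ is uniformly bounded. W.h.p. the dynamics reaches its fixed point before step $N^{11}$, and for all these functions and all $n_1\le n_2\le N^{11}$,*
$$\Bigl|f(\sigma(n_2))-f(\sigma(n_1))-\frac1N\sum_{n_1\le n<n_2}\mathcal Df(\sigma(n))\Bigr|\le N^{-1/4}\Bigl(1+\frac{n_2-n_1}N\Bigr).$$

**Proof:** The number $4pqN^2\|m(\sigma)\|^2$ is a quadratic polynomial in $2p-1$ with integer coefficients bounded by $N^3$. So $H_N$ takes $O(N^9)$ values, and the expected number of steps before the fixed point is $O(N^{10})$.

By Freedman's inequality [F75], a martingale with increments at most $a$ and total conditional variance at most $V$ ever moves by $t$ with probability at most $2\exp(-t^2/(2V+2at))$. Over $N$ steps our martingales have $a$ of order $N^{-1/2}$ and $V$ of order $N^{-1}$. Take $t=N^{-1/4}$ and a union bound. □

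We apply this to regions defined by constraints $f\le0$. Call a constraint *repelling* if, for some $c>0$ independent of $N$ and $\nu$, the starting point satisfies $f\le-c$, and $\mathcal Df\le-c$ at all points of the region where $f\ge-c$. W.h.p. the dynamics does not leave the region through a repelling constraint: apply Lemma 4.5 from the last step at which $f\le-c$. Only the values of $f$ near zero matter here, so we may use logarithms of positive quantities. Likewise, if a bounded function has drift at least $c$ throughout the region, then w.h.p. the region is left.

The following lemma says that the noise runs away once the errors are much more frequent than $p$.

**Lemma 4.6** *Fix $\kappa\in(0,1/2)$. Suppose that at some stopping time*
$$2p/L\le s\le2p,\qquad u\ge0,\qquad\varphi(u)\ge p^{1-\kappa},\qquad\|w\|\le L^{-5}s,\qquad\|x\|_*\le L^{-5}s.$$
*Then w.h.p. $d(\sigma(\infty),\pm\xi^\nu)\ge1/10$ for all $\nu$.*

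**Proof:** Define $u_0>0$ by $\varphi(u_0)=p^{1-\kappa/2}$ and consider the region
$$p/L\le s\le2/3,\qquad-1\le u\le u_0,\qquad\|w\|\le L^{-4}s^{1+1/L},\qquad\|x\|_*\le L^{-4}s^{1+1/L}.$$
Here $e^{-2}\le s^{1/L}\le1$, and Lemma 4.4 applies with $\theta=L^{-4}$. Since $\varphi(u)\ge p^{1-\kappa/2}$,
$$p/s\le p^{\kappa/2}C,\qquad R/(\sqrt p\,s)\le L^3p^{\kappa/4}C .$$
Moreover $C\ge1.1$. For $s\le3p$ this follows from the first inequality. For $3p\le s\le1/4$ we have $|u|\le1$ and $C\ge8\varphi(1)$. For $s\ge1/4$ we have $C\ge3\varphi(12p)$.

Recall that $\|x(\xi)\|\le2p$ and $\|x(\xi)\|_*=o(1)$. By (13),
$$\mathcal D\log s\ge(1-KL^{-3})C-1\ge C/12.$$
Let $g$ be $\|w\|$ or one of the $|x_\nu|/\sqrt p$, and suppose that $g$ is at least half of its permitted maximum. Then $\alpha/g^2\le KL^9p/s$, and (14), (15), (17) give $\mathcal D\log g\le(1+KL^{-3})C-1$. Hence
$$\mathcal D\log\bigl(g/s^{1+1/L}\bigr)\le KL^{-3}C-\frac C{12L}\le-\frac1{20L}.$$
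Finally, $\mathcal Du=\mathcal Db/s-u\,\mathcal D\log s+o(1)$ and $|\mathcal Db|\le5p$. So the drift of $u$ points towards zero and is bounded away from zero when $|u|\ge1/2$.

All constraints except $s\le2/3$ are thus repelling, and w.h.p. $s$ exceeds $2/3$ at some time. The energy decreases, so $\|m(\sigma(\infty))\|\ge2/3$. Since $\|m(\pm\xi^\nu)\|\le3\sqrt p$, (7) gives $d(\sigma(\infty),\pm\xi^\nu)\ge1/9-\omega_p$. □

Next we simplify (5). Put $v=qu/p$. The first term in the braces is twice the average of $\varphi$ over $[-u,v]$. For $u\le\sqrt p$ and $a=\min(v^2,1)$, this average is at most $\varphi(0)(1-a/K)$, while $q\varphi(u)+p\varphi(v)\ge\varphi(0)(1-2pa)$. For $\sqrt p\le u\le\sqrt L$ we have $u\varphi(u)\ge\sqrt p/3$. In both cases the expression in braces is negative. For $u\ge\sqrt L$ it equals $\psi(u)+O(p^{3/2})$, where
$$\psi(u)=2p/u-2\varphi(u).$$
On this half-line $\psi$ is maximal at the unique solution $u_*$ of $u_*^3\varphi(u_*)=p$. We have $u_*^2\sim2L$ and
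$$\sqrt{\alpha_{RS}(p)}=\psi(u_*)+O(p^{3/2}),\qquad\psi(u_*)=\frac{2p}{u_*}\bigl(1-u_*^{-2}\bigr). \tag{18}$$

Near the threshold $\varphi(u)$ is smaller than $p$, and the error $R$ in (15) is too large to control $\|x\|_*$. There we count the errors inside each $A_\nu$ directly. Define $s_+>0$ by $\varphi(2p/s_+)=p^{0.95}$.

**Lemma 4.7** *Let $\alpha\ge p^2/(2L)$ and take $\tau=\xi$ in the definition of $\hat z$. There is a constant $K_0$ such that w.h.p. the following holds. If $p^{1.1}\le\rho\le Lp^{1.1}$ and*
$$\sqrt\alpha/2\le s\le s_+,\qquad\|w\|\le p^{1.4},\qquad\|x\|_*\le\rho,\qquad b\ge2p-p^{1.9},$$
*then $d(\sigma,T\sigma)\le p^{0.9}$ and*
$$s(T\sigma)=\sqrt\alpha+Cs+O(p^{1.34})=\sqrt\alpha+2\varphi(2p/s)+O(p^{1.34}), \tag{19}$$
$$\|w(T\sigma)\|\le C\|w\|+O(p^{1.42}),\qquad\|x(T\sigma)\|_*\le K_0C\rho+O(p^{1.2}), \tag{20}$$
$$d(T\sigma,\xi)\le2\bar\Phi(u)+O(p^{2.2}),\qquad 2p-b(T\sigma)\le5p\bar\Phi(u)+O(p^{2.2}). \tag{21}$$

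**Proof:** Lemma 4.4 applies with $\theta=p^{0.09}$. We have $|u-2p/s|\le Lp^{0.9}$, $\varphi(u)\le2p^{0.95}$, $C\le p^{-0.06}$ and $R\le p^{1.47}$. As $x(\xi)=\|z\|\hat z$, (13) and (14) give (19) and the first part of (20).

By Lemma 4.2 with $\kappa=0.1$ and $\beta=p^{2.2}$, all but $p^{2.2}N$ sites satisfy $|y_i\cdot w|\le K\rho$. At these sites
$$h_i=s\gamma_i+\xi_ia_ib+O(\rho).$$
Let $E=\{i:(T\sigma)_i\ne\xi_i\}$. Apart from the exceptional sites, (8) shows that $E\cap A_1\subset\{s|\gamma_i|\ge1\}$, and that $E\cap B$ lies between the two sets $\{i\in B:\gamma_i>u\pm K\rho/s\}$. Put $\pi_\pm=\bar\Phi(u\mp K\rho/s)$. Then $\pi_+\le2\bar\Phi(u)$ and $\pi_+-\pi_-\le KC\rho$. By Lemma 4.1, up to errors $O(p^{2.2})$,
$$\frac{|E\cap A_1|}N=0,\qquad\frac{|E\cap B|}N\in[q\pi_-,q\pi_+],\qquad\frac{|E\cap B\cap A_\nu|}N\in[pq\pi_-,pq\pi_+].$$
With (6) this proves (21). The second part of (20) follows from
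$$x_\nu(T\sigma)=z_\nu+\frac2{N\sqrt{pq}}\bigl(|E\cap B\cap A_\nu|-p|E\cap B|\bigr)+O(p^{1.7}).$$
Finally, (6) gives $d(\sigma,\xi)\le p^{0.9}/2$, so $d(\sigma,T\sigma)\le p^{0.9}$ by (21). □

**Proof of Theorem 3.1:** We take $\tau=\xi$. At the start $s=\sqrt\alpha+o(1)$, $w=0$, $\|x\|_*=o(1)$ and $b=2p+o(1)$. By (18), in both parts $|\sqrt\alpha-\psi(u_*)|\ge p^{4/3}/L$, which dominates the error in (19).

*Part 1.* For $\alpha<p^2/(2L)$ the claim is contained in part 1 of Theorem 3.2, whose proof does not use the present theorem. So let $\alpha\ge p^2/(2L)$, put $s_*=2p/u_*$, and let $\mathcal V$ be the set of configurations with
$$\sqrt\alpha/2\le s\le s_*,\qquad\|w\|\le p^{1.4},\qquad\|x\|_*\le p^{1.1},\qquad b\ge2p-p^2.$$
On $\mathcal V$ we have $u\ge(1-p)u_*$. Hence
$$C=\frac{2u\varphi(u)}b\le\frac{1+\omega_p}{u_*^2}\le\frac1L,\qquad\bar\Phi(u)\le\frac{(1+\omega_p)\,p}{u_*^4}\le\frac p{3L^2}.$$
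Also $\sqrt\alpha+2\varphi(2p/s)\le s_*-(\psi(u_*)-\sqrt\alpha)$. Lemma 4.7 therefore shows that for $\sigma\in\mathcal V$ we have $d(T\sigma,\xi)\le p/L^2$, and that $T\sigma$ satisfies
$$\tfrac34\sqrt\alpha\le s\le s_*-p^{1.34},\qquad\|w\|\le\tfrac14p^{1.4},\qquad\|x\|_*\le\tfrac14p^{1.1},\qquad b\ge2p-\tfrac14p^2. \tag{22}$$
So all the linear constraints of $\mathcal V$ are repelling. The constraint on $\|w\|$ is repelling by (17), because $5\alpha d(\sigma,T\sigma)\le5p^{2.9}$ is small compared with $p^{2.8}$. W.h.p. the dynamics stays in $\mathcal V$, and $\sigma(\infty)=T\sigma(\infty)$ is within $p/L^2$ of $\xi$.

*Part 2.* If $\varphi(2p/\sqrt\alpha)\ge p^{0.96}$, Lemma 4.6 applies at time zero with $\kappa=0.03$. Otherwise $\sqrt\alpha<s_+\le2\sqrt\alpha$. Put $\rho(s)=p^{1.1}(2s/\sqrt\alpha)^{4K_0}$ and consider the region
$$\sqrt\alpha/2\le s\le s_+,\qquad\|w\|\le p^{0.4}s,\qquad\|x\|_*\le\rho(s),\qquad b\ge2p-p^{1.9}.$$
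Lemma 4.7 applies throughout this region. By (19),
$$\mathcal Ds=\sqrt\alpha-\psi(2p/s)+O(p^{1.34})\ge p^{1.34},\qquad\mathcal D\log s=C-1+\sqrt\alpha/s+\omega_p. \tag{23}$$
So w.h.p. the region is left. The lower constraints on $s$ and $b$ are repelling by (23) and (21).

If $\|w\|\ge p^{0.4}s/2$, then (17) and (20) give $\mathcal D\log\|w\|\le C-1+\omega_p$. Thus $\mathcal D\log(\|w\|/s)\le-1/3$, and the constraint on $w$ is repelling.

If $|x_\nu|\ge\sqrt p\,\rho(s)/2$, then (20) gives
$$\mathcal D\log\bigl(|x_\nu|/\rho(s)\bigr)\le2K_0C-1+\omega_p-4K_0\,\mathcal D\log s.$$
We show that this is at most $-1/3$. For $C\le1/(4K_0)$ it suffices that $\mathcal D\log s>0$. For larger $C$ it suffices that $\mathcal D\log s\ge C/2$. If $C\ge3$, this is immediate from (23). If $C<3$, then $\varphi(u)\le p$, so $u\ge(1-\omega_p)\sqrt{2L}$ and $s\le(1+\omega_p)\sqrt\alpha$. In this case (23) gives $\mathcal D\log s\ge C-\omega_p\ge C/2$.

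The region is therefore left through $s=s_+$. At that moment the hypotheses of Lemma 4.6 hold with $\kappa=0.03$. □

**Proof of Theorem 3.2:** Put $b_0=2p(1-2r)$, so that w.h.p. $b(\sigma(0))=b_0+o(1)$. For part 2 take $\tau=\sigma(0)$. At time zero $s=\sqrt\alpha+o(1)$, $w=0$, $\|x\|_*=o(1)$ and $u^2/2\le L/(1+\varepsilon)+o(1)$. Lemma 4.6 applies with $\kappa=\varepsilon/4$.

For part 1 we compare the dynamics with an error-free one. Let $\tau(n)$ agree with $\xi$ at the sites selected up to step $n$, and with $\sigma(0)$ elsewhere. This process is independent of $(y_i)$, and $b(\tau(n))$ is nondecreasing. W.h.p. $\tau(n)=\xi$ for $n\ge N^2$.

Call $\tau(n)$ a reference configuration if $n\le5LN$ is a multiple of $\lfloor p^4N\rfloor$. There are boundedly many of these, so Lemma 4.1 holds for all of them. W.h.p. every $\tau(n)$ is within distance $p^4$ of a reference configuration.

Let $\kappa=\varepsilon/20$, $\rho=p^{1+8\kappa}$ and $E=\{i:\sigma_i\ne\tau_i\}$. Consider the constraints
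$$|E|\le\rho N,\qquad|E\cap A_\nu|\le p\rho N\quad(1\le\nu\le M). \tag{24}$$
Suppose they hold at some step. Then $b(\sigma)\ge b_0-Kp\rho$ by (6), and $v=x(\sigma)-x(\tau)$ satisfies $\|v\|_*\le5\rho$. Lemma 4.2 with $\beta=\rho$ gives
$$\|v\|^2\le\frac2N\sum_{i\in E}|y_i\cdot v|\le K\rho\,(p^{-\kappa}\|v\|+\rho),$$
so $\|v\|\le Kp^{1+7\kappa}$. With larger constants, the same two bounds hold for $v'=x(\sigma)-x(\tau')$, where $\tau'$ is a reference configuration within $p^4$ of $\tau$. By Lemma 4.2 with $\beta=p^{2+10\kappa}$, all but $\beta N$ sites satisfy $|y_i\cdot v'|\le Kp^{1+\kappa}$.

Let $E'=\{i:(T\sigma)_i\ne\xi_i\}$, and let $z,\gamma_i$ belong to $\tau'$. By (6) and (8), a non-exceptional site of $E'\cap A_1$ has $\|z\||\gamma_i|\ge1-2r$, and one of $E'\cap B$ has $\|z\|\gamma_i\ge b_0-p/L$. Since $b_0^2/(2\alpha)\ge L/(1-\varepsilon)$, these events have Gaussian probability at most $p^{10}$ and $p^{1+10\kappa}$, respectively. Lemma 4.1 now gives
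$$|E'|\le\rho N/4,\qquad|E'\cap A_\nu|\le p\rho N/4\quad(1\le\nu\le M).$$

Lemma 4.5 applies without change to the Markov chain $(\sigma(n),\tau(n))$, and $\mathcal D|E\cap U|=|E'\cap U|-|E\cap U|$ for every set $U$. Along the trajectory the constraints (24), divided by $N$, are therefore repelling. W.h.p. they hold until the end, so $d(\sigma(\infty),\xi)\le\rho\le p/L^2$. □

**Proof of Theorem 3.4:** We first prove both statements w.h.p. for $\xi=\xi^1$. Take $\tau=\xi$ in Lemma 4.1. Let $\sigma$ be $\xi$ with the spins in $U$ flipped, where $|U|=\lfloor\delta N\rfloor$, and let $v=x(\sigma)-z$. Then
$$\|m(\sigma)\|^2-\|m(\xi)\|^2=\bigl(m^1(\sigma)^2-m^1(\xi)^2\bigr)-\frac{4\|z\|}N\sum_{i\in U}(\xi_i\gamma_i+\sqrt\alpha)+\|v\|^2. \tag{25}$$
If $U\subset B$, the first term on the right equals $-8p\delta+4\delta^2p/q+o(1)$.

*Part 1.* Let $\delta=p^2/L$. Each flip lowers $m^1$ by at least $2\sqrt{p/q}/N$, and $m^1(\sigma)$ stays positive. So for every $U$ the first term in (25) is at most $-(8-\omega_p)p\delta$. By (10) the second term is at most
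$$4\sqrt\alpha\,\delta\,(2+\omega_p)\sqrt L\le(8+\omega_p)\sqrt{1-\varepsilon}\;p\delta.$$
By (11) the third is at most $K\delta^2/p=Kp\delta/L$. Hence (25) is at most $-2\varepsilon p\delta$ on the whole sphere.

*Part 2.* We need $\sigma\in S_\delta(\xi)$ for which (25) exceeds a positive constant. Patterns that are not used in the choice of $\sigma$ contribute the same amount to $\|m(\sigma)\|^2$ and to $\|m(\xi)\|^2$, up to $o(1)$, by the law of large numbers. We may therefore assume $\alpha=(1+\varepsilon)p^2/L$. There are three ranges of $\delta$.

If $\delta\le3p^2$, let $U$ consist of the sites of $B$ with the largest $\gamma_i$. By Lemma 4.1 they all satisfy $\gamma_i\ge(2-\omega_p)\sqrt L$. So (25) is at least $8p\delta(\sqrt{1+\varepsilon}-1-\omega_p)>0$.

If $3p^2<\delta<pq$, choose $U\subset B\cap A_2$, depending on the first two patterns only. The second pattern contributes $4\delta^2q/p+o(1)>11p\delta$, which exceeds the loss $8p\delta$.

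If $pq\le\delta<1/2$, choose $k\ge2$ with $q^{k+1}<q-\delta\le q^k$. Using only the first $k$ patterns, we can choose $\sigma\in S_\delta(\xi)$ that equals $+1$ at all but $o(N)$ sites of $A_1\cup\dots\cup A_k$. Then $m^\nu(\sigma)=2\sqrt{p/q}\,(q-\delta)+o(1)$ for $\nu\le k$, and (25) converges to
$$4pq\bigl(k(1-\delta/q)^2-1\bigr).$$
This is positive. For $k\le10$ use $1-\delta/q>q^k$, and for $k>10$ use $1-\delta/q\ge1/3$.

It remains to obtain the almost sure statements for all patterns. The estimates just used concern only the $y_i$. They hold conditionally on $\xi$, uniformly over all $\xi$ with $\bigl||A_1|-pN\bigr|\le N^{2/3}$. Given $\xi$, both $\max_{S_\delta(\xi)}\|m(\sigma)\|$ and $\|m(\xi)\|$ are convex $N^{-1/2}$-Lipschitz functions of the independent entries of $(y_i)$, which lie in an interval of length $1/\sqrt{pq}$. By Talagrand's inequality [T95], each deviates from its median by $t$ with probability at most $4\exp(-pqNt^2/4)$.

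We have shown that the two medians are separated by a constant, in the direction required in each part. So for small $c$ the assertion for $\xi^1$ fails with a probability that decays faster than any power of $N$. A union bound over the patterns and the Borel–Cantelli lemma finish the proof. □

**Remark 4.8** Suppose that the entries of the $y_i$ are replaced by standard Gaussian variables. Then (10) remains true. Gaussian concentration and a union bound give $\|v\|^2\le K(\alpha\delta+\delta^2\log(1/\delta))$ on $S_\delta(\xi)$. In part 1 we may then take $\delta=p/L^2$, and w.h.p. we obtain a barrier around $\xi$ for every $\alpha\le(2-\varepsilon)p^2/L$. So Newman's criterion is sensitive to the law of the non-retrieved patterns, already at leading order.

**Proof of Theorem 3.5:** *Part 1.* For $\alpha<p^2/(2L)$ take a minimiser of $H_N$ on the Hamming ball of radius $p^2N/L$ around $\xi$, and apply Theorem 3.4 with $\varepsilon=1/2$.

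Otherwise let $\mathcal V$ be as in the proof of Theorem 3.1, and use the rule (3). For this rule
$$m(\sigma)\cdot\bigl(m(T\sigma)-m(\sigma)\bigr)=\frac1N\sum_ih_i\bigl((T\sigma)_i-\sigma_i\bigr)\ge0,$$
and therefore
$$H_N(\sigma)\ge H_N(T\sigma)+\tfrac N2\|m(T\sigma)-m(\sigma)\|^2.$$
Suppose that $\sigma\in\mathcal V$ has a neighbour outside $\mathcal V$. Then one of the constraints is tight up to $o(1)$, and (22) implies $\|m(T\sigma)-m(\sigma)\|\ge p^2$. Since $T\sigma\in\mathcal V$, we get $H_N(\sigma)\ge\min_{\mathcal V}H_N+p^4N/2$.

A minimiser $\sigma^*$ of $H_N$ on $\mathcal V$ is thus a local minimum. It is a fixed point of $T$, so $d(\sigma^*,\xi)\le p/L^2$. By (6) all of $\mathcal V$ lies within distance $p/2$ of $\xi$. Every path in the statement must therefore leave $\mathcal V$, which proves the claim.

*Part 2.* Take $\tau=\xi$, and suppose that $T\sigma=\sigma$ and $d(\sigma,\xi)\le p/L^2$. By (10), $|s-\sqrt\alpha|\le KpL^{-3/2}$, so $s=(1+\omega_p)\sqrt\alpha$. By (11), $\|w\|\le K\sqrt p/L^2$.

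Put $b'=2p+3p^2$. By (8), every $i\in B$ with $y_i\cdot x>b'$ has $\sigma_i\ne\xi_i$. Lemma 4.3 then gives $\mathbb P_0(\xi_0=-1,\ y_0\cdot x>b')\le2p/L^2$. With $W=y_0\cdot w$ and an independent standard normal $Z$, it follows that
$$\mathbb P(sZ+W>b')\le3p/L^2.$$
Consequently
$$\mathbb P_0(W>b')\le\frac{6p}{L^2},\qquad\mathbb P_0(W>-p/L)\le\frac{3p/L^2}{\bar\Phi((b'+p/L)/s)}\le p^{\varepsilon/4},$$
where the last step uses $\alpha\ge(2+\varepsilon)p^2/L$. Splitting the range of $W$ at $-p/L$ and $b'$, we obtain
$$0=\mathbb E_0W\le-\frac p{2L}+b'p^{\varepsilon/4}+\|w\|\frac{\sqrt{6p}}L\le-\frac p{2L}+\frac{Kp}{L^3}<0,$$
a contradiction. □

## References

[AAC26] L. Albanese, A. Alessandrelli, F. Carella; Dense associative memory with biased patterns: a replica symmetric analysis; arXiv:2604.02789 (2026)

[ABC+26] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat; Free energy of the Hopfield model; arXiv:2611.03306 (2026)

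[AGS87a] D.J. Amit, H. Gutfreund, H. Sompolinsky; Statistical mechanics of neural networks near saturation; Ann. Phys. 173, 30-67 (1987)

[AGS87b] D.J. Amit, H. Gutfreund, H. Sompolinsky; Information storage in neural networks with low levels of activity; Phys. Rev. A 35, 2293-2303 (1987)

[AM88] S. Amari, K. Maginu; Statistical neurodynamics of associative memory; Neural Networks 1, 63-73 (1988)

[BG97] A. Bovier, V. Gayrard; The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution; Prob. Th. Rel. Fields 107, 61-98 (1997)

[Bu94] D. Burshtein; Nondirect convergence radius and number of iterations of the Hopfield associative memory; IEEE Trans. Inf. Th. 40, 838-847 (1994)

[F75] D.A. Freedman; On tail probabilities for martingales; Ann. Prob. 3, 100-118 (1975)

[FST01] J. Feng, M. Shcherbina, B. Tirozzi; On the critical capacity of the Hopfield model; Comm. Math. Phys. 216, 139-177 (2001)

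[GG01] E. Giné, A. Guillou; On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals; Ann. Inst. H. Poincaré Prob. Stat. 37, 503-522 (2001)

[Ho82] J.J. Hopfield; Neural networks and physical systems with emergent collective computational abilities; Proc. Nat. Acad. Sci. USA 79, 2554-2558 (1982)

[KP88] J. Komlós, R. Paturi; Convergence results in an associative memory model; Neural Networks 1, 239-250 (1988)

[L94] D. Loukianova; Capacité de mémoire dans le modèle de Hopfield; C.R. Acad. Sci. Paris 318, 157-160 (1994)

[L97] D. Loukianova; Lower bounds on the restitution error in the Hopfield model; Prob. Th. Rel. Fields 107, 161-176 (1997)

[Lö99] M. Löwe; On the storage capacity of the Hopfield model with biased patterns; IEEE Trans. Inf. Th. 45, 314-318 (1999)

[MPRV87] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh; The capacity of the Hopfield associative memory; IEEE Trans. Inf. Th. 33, 461-482 (1987)

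[N88] C. Newman; Memory capacity in neural network models: rigorous lower bounds; Neural Networks 1, 223-238 (1988)

[S24] M. Stojnic; Capacity of the Hebbian-Hopfield network associative memory; arXiv:2403.01907 (2024)

[T95] M. Talagrand; Concentration of measure and isoperimetric inequalities in product spaces; Publ. Math. I.H.E.S. 81, 73-205 (1995)

[T98] M. Talagrand; Rigorous results for the Hopfield model with many patterns; Prob. Th. Rel. Fields 110, 177-276 (1998)

[TF88] M.V. Tsodyks, M.V. Feigel'man; The enhanced storage capacity in neural networks with low activity level; Europhys. Lett. 6, 101-105 (1988)

[VW96] A.W. van der Vaart, J.A. Wellner; Weak Convergence and Empirical Processes; Springer, New York (1996)

[YBK88] Y.Q. Yin, Z.D. Bai, P.R. Krishnaiah; On the limit of the largest eigenvalue of the large dimensional sample covariance matrix; Prob. Th. Rel. Fields 78, 509-521 (1988)
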